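# An elementary proof of strong convergence of relaxed hybrid steepest-descent methods under Iiduka's residual condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Wong and Yao studied a relaxed hybrid steepest-descent method for triple-hierarchical constrained optimization over the common fixed points of finitely many nonexpansive mappings. Their step sizes satisfy $\lambda_n\le\alpha_n$ and standard control conditions. They proved that the iterates are bounded and asymptotically regular, and that they converge strongly to the solution if the residual condition $\|x_n-y_n\|=o(\lambda_n)$ holds. We give a short proof of their entire theorem that uses no weak convergence, no demiclosedness principle and no Minty lemma. The key observation is that, with these step sizes, the residual condition drives the iterates to the zero of the strongly monotone operator. In particular, the condition can hold only if that zero already solves the problem. An application to the constrained generalized pseudoinverse is included.

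**AMS Subject Classifications:** 49J40; 65K05; 47H09.

**Keywords:** triple-hierarchical constrained optimization, variational inequality, hybrid steepest-descent method, nonexpansive mapping, strong convergence

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space. The variational inequality for an operator $A:H\to H$ over a set $D\subset H$ asks for an element of

$$\mathrm{VI}(D,A):=\{x\in D:\ \langle Ax,v-x\rangle\ge0\ \ \forall v\in D\}.$$

In many applications $D$ is available only as the fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping $T$, or as a finite intersection of such sets.

In 2001, Yamada [1] treated this situation, for strongly monotone and Lipschitz continuous $A$, by the hybrid steepest-descent method. In 2003, Xu and Kim [2] proved convergence of the method under different step-size conditions. Iiduka [3] later added a third level to the problem. Zeng, Wong and Yao [4] extended his formulation from one mapping to $N$ mappings, as follows.

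**Problem I.** Suppose that

- (i) $T_1,\dots,T_N:H\to H$ are nonexpansive and $C:=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\ne\emptyset$;
- (ii) $A_1:H\to H$ is $\alpha$-inverse strongly monotone;
- (iii) $A_2:H\to H$ is $\beta$-strongly monotone and $L$-Lipschitz continuous;
- (iv) $\mathrm{VI}(C,A_1)\neq\emptyset$.

Find $x^*\in\mathrm{VI}(\mathrm{VI}(C,A_1),A_2)$.

Write $T_{[k]}:=T_i$ when $k\equiv i\pmod N$ and $1\le i\le N$. The relaxed hybrid steepest-descent method starts at any $x_0\in H$ and sets

$$y_n:=T_{[n+1]}(x_n-\lambda_nA_1x_n),\qquad x_{n+1}:=y_n-\mu\alpha_nA_2y_n. \tag{1.1}$$

Here $\mu\in(0,2\beta/L^2)$, $\alpha_n\in(0,1]$ and $\lambda_n\in(0,2\alpha]$. The control conditions are

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $(\alpha_n-\alpha_{n+N})/\alpha_{n+N}\to0$ or $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$;
- (C4) $(\lambda_n-\lambda_{n+N})/\lambda_{n+N}\to0$ or $\sum_n|\lambda_{n+N}-\lambda_n|<\infty$;
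- (C5) $\lambda_n\le\alpha_n$ for all $n$.

**Theorem ZWY** (see [4, Theorems 3.1 and 3.2]). In the setting of Problem I, let (C1)–(C5) hold, and suppose that

$$C=\mathrm{Fix}(T_1T_2\cdots T_N)=\mathrm{Fix}(T_NT_1\cdots T_{N-1})=\dots=\mathrm{Fix}(T_2\cdots T_NT_1). \tag{1.2}$$

Then the iterates (1.1) have these properties:

- (a) $\{x_n\}$ is bounded;
- (b) $\|x_{n+N}-x_n\|\to0$ and $\|x_n-T_{[n+N]}\cdots T_{[n+1]}x_n\|\to0$, and for $N=1$ also $\|x_n-y_n\|\to0$;
- (c) $\{x_n\}$ converges strongly to the unique solution of Problem I whenever

$$\|x_n-y_n\|=o(\lambda_n). \tag{R}$$

The residual condition (R) comes from Iiduka [3, Theorem 4.1]. He proved the case $N=1$ with the summable alternatives in (C3) and (C4), assuming that $\{y_n\}$ is bounded. For later variants of the method see [5, 6] and the survey [7].

The proof of (c) in [4] starts from the solution $x^*$ and extracts weak cluster points of $\{x_n\}$. It places them in $C$ using (b), (1.2) and the demiclosedness principle, and then in $\mathrm{VI}(C,A_1)$ using Minty's lemma. This gives two upper-limit inequalities, one for $A_1$ and one for $A_2$, which are inserted into a recursion for $\|x_n-x^*\|^2$.

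We start instead from the point $p$ with $A_2p=0$. By (R) and (C5), the first half of (1.1) moves $x_n$ by only $o(\alpha_n)$. The second half contracts towards $p$ at a rate proportional to $\alpha_n$. A single inequality therefore gives $x_n\to p$ in norm. Once this is known, ordinary continuity shows that $p$ solves Problem I. All the tools listed in the preceding paragraph become unnecessary, as does the existence theory for variational inequalities. The only theorem that the proof quotes is Banach's contraction principle.

The new ingredient is the comparison with $p$. We know of no earlier use of it for this theorem, nor of the consequence $A_2x^*=0$. The facts in Section 2 are standard. The estimates for (a) and (b) are a condensed form of those in [4], which follow [1, 2, 8]. The device of dividing the monotonicity inequality for $I-T$ by a small parameter is familiar from hierarchical fixed point problems; see [9].

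Two further works are close in spirit. Aoyama and Kimura [10], using a technique of Suzuki [11], derive convergence of Yamada's method by a norm comparison with a convergent Halpern sequence. Our comparison sequence is constant, so it needs no convergence theorem. Shafiei, Kungurtsev and Marecek [12] study a different trilevel scheme in $\mathbf R^n$. They show that it need not solve the trilevel problem when the ratio of the middle-level weight to the upper-level weight has a finite limit. Example 3.1 below shows the same effect for (1.1).

Section 2 proves the preliminary facts. Section 3 proves Theorem ZWY, without assuming (1.2), and discusses the role of (R). Section 4 treats the constrained pseudoinverse.

## 2 Preliminaries

We write $I$ for the identity, and all limits in $H$ are norm limits. A mapping is nonexpansive if it is $1$-Lipschitz continuous. The monotonicity assumptions in Problem I mean that $\alpha,\beta>0$ and that, for all $x,y\in H$,

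$$\langle A_1x-A_1y,x-y\rangle\ge\alpha\|A_1x-A_1y\|^2,\qquad \langle A_2x-A_2y,x-y\rangle\ge\beta\|x-y\|^2.$$

By the Cauchy–Schwarz inequality, $A_1$ is $1/\alpha$-Lipschitz continuous and $\beta\le L$. For $\mu\in(0,2\beta/L^2)$ we may thus put

$$\tau:=1-\sqrt{1-2\mu\beta+\mu^2L^2}\in(0,1].$$

**Proposition 2.1** (cf. [1, Lemma 3.1] and [3, Proposition 2.3]).

- (i) For $\lambda\in[0,2\alpha]$, the mapping $I-\lambda A_1$ is nonexpansive.
- (ii) For $s\in[0,1]$, the mapping $I-s\mu A_2$ is $(1-s\tau)$-Lipschitz continuous.
- (iii) There is exactly one $p\in H$ with $A_2p=0$.

**Proof.** Expanding the squares gives

$$\begin{aligned}
\|x-y-\lambda(A_1x-A_1y)\|^2&\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|A_1x-A_1y\|^2,\\
\|x-y-\mu(A_2x-A_2y)\|^2&\le(1-\tau)^2\|x-y\|^2.
\end{aligned}$$

The first line yields (i). The second yields (ii), because $I-s\mu A_2=(1-s)I+s(I-\mu A_2)$. It also shows that $I-\mu A_2$ is a contraction. By Banach's principle this mapping has exactly one fixed point, which is (iii). ∎

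**Lemma 2.1** (cf. [13]). Let $a_n,t_n,\delta_n\ge0$ and $s_n\in(0,1]$ satisfy

$$a_{n+1}\le(1-s_n)a_n+s_nt_n+\delta_n,\qquad\forall n\ge0.$$

If $\sum_ns_n=\infty$, $t_n\to0$ and $\sum_n\delta_n<\infty$, then $a_n\to0$.

**Proof.** Given $\varepsilon>0$, choose $m$ such that $t_n\le\varepsilon$ for $n\ge m$ and $\sum_{k\ge m}\delta_k\le\varepsilon$. By induction,

$$a_n\le\varepsilon+a_m\prod_{k=m}^{n-1}(1-s_k)+\sum_{k=m}^{n-1}\delta_k,\qquad\forall n\ge m.$$

The product tends to $0$ because $\sum_ks_k=\infty$. Hence $\limsup_na_n\le2\varepsilon$. ∎

## 3 Relaxed hybrid steepest-descent algorithm

We restate (1.1) with a name for its intermediate point.

**Algorithm 3.1.** Fix $x_0\in H$, $\mu\in(0,2\beta/L^2)$, $\{\alpha_n\}\subset(0,1]$ and $\{\lambda_n\}\subset(0,2\alpha]$. For $n\ge0$, compute

$$z_n:=(I-\lambda_nA_1)x_n,\qquad y_n:=T_{[n+1]}z_n,\qquad x_{n+1}:=(I-\alpha_n\mu A_2)y_n.$$

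The following theorem contains Theorem ZWY.

**Theorem 3.1.** In the setting of Problem I, let (C1)–(C5) hold, and let $p$ be the zero of $A_2$. Then the iterates of Algorithm 3.1 have these properties:

- (a) $\{x_n\}$ is bounded;
- (b) $\|x_{n+N}-x_n\|\to0$ and $\|x_n-T_{[n+N]}\cdots T_{[n+1]}x_n\|\to0$, and for $N=1$ also $\|x_n-y_n\|\to0$;
- (c) if $\|x_n-y_n\|=o(\lambda_n)$, then $x_n\to p$, and $p$ is the unique solution of Problem I.

**Proof.** Steps 1 and 2 prove (a) and (b) without using (R). Steps 3 and 4 prove (c) and are independent of Steps 1 and 2.

**Step 1.** *Boundedness.* Fix $q\in C$ and put $r:=(\|A_1q\|+\mu\|A_2q\|)/\tau$. Proposition 2.1 and (C5) give

$$\|y_n-q\|\le\|z_n-q\|\le\|x_n-q\|+\alpha_n\|A_1q\|,$$

and then

$$\|x_{n+1}-q\|\le(1-\tau\alpha_n)\|y_n-q\|+\mu\alpha_n\|A_2q\|\le(1-\tau\alpha_n)\|x_n-q\|+\tau\alpha_nr.$$

By induction, $\|x_n-q\|\le\max\{\|x_0-q\|,r\}$. So $\{x_n\}$ and $\{y_n\}$ are bounded. By Lipschitz continuity, some constant $M$ bounds both $\|A_1x_n\|$ and $\mu\|A_2y_n\|$ for all $n$.

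**Step 2.** *Asymptotic regularity.* Iterations $n$ and $n+N$ use the same mapping $T_{[n+1]}$. Hence, by Proposition 2.1,

$$\begin{aligned}
\|x_{n+N+1}-x_{n+1}\|&\le(1-\tau\alpha_{n+N})\|z_{n+N}-z_n\|+M|\alpha_{n+N}-\alpha_n|\\
&\le(1-\tau\alpha_{n+N})\|x_{n+N}-x_n\|+M|\lambda_{n+N}-\lambda_n|+M|\alpha_{n+N}-\alpha_n|.
\end{aligned}$$

By (C3)–(C5), each of the last two terms is either summable or $o(\alpha_{n+N})$. Lemma 2.1 with $s_n=\tau\alpha_{n+N}$ gives $\|x_{n+N}-x_n\|\to0$.

Next,

$$\|x_{n+1}-T_{[n+1]}x_n\|\le\|x_{n+1}-y_n\|+\|z_n-x_n\|\le2M\alpha_n.$$

Since the $T_i$ are nonexpansive, $N$ successive applications of this bound give

$$\|x_{n+N}-T_{[n+N]}\cdots T_{[n+1]}x_n\|\le2M(\alpha_n+\dots+\alpha_{n+N-1})\to0.$$

The second limit in (b) follows. If $N=1$, then also $\|x_n-y_n\|\le\|x_n-x_{n+1}\|+M\alpha_n\to0$.

**Step 3.** *Under (R), $x_n\to p$.* The mapping $I-\alpha_n\mu A_2$ fixes $p$. So Proposition 2.1(ii) gives

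$$\|x_{n+1}-p\|\le(1-\tau\alpha_n)\|y_n-p\|\le(1-\tau\alpha_n)\|x_n-p\|+\|x_n-y_n\|.$$

The last term is $o(\alpha_n)$ by (R) and (C5). Lemma 2.1 yields $x_n\to p$.

**Step 4.** *Under (R), $p$ is the unique solution.* Since $\lambda_n\to0$ and $A_1x_n\to A_1p$, we have $z_n\to p$. By (R), also $y_n\to p$. For each $i$, the equality $y_n=T_iz_n$ holds for infinitely many $n$, so $p=T_ip$. Thus $p\in C$.

Let $v\in C$. Then $\|y_n-v\|\le\|z_n-v\|$, and so

$$\langle y_n-z_n,v-z_n\rangle=\|z_n-v\|^2-\langle y_n-v,z_n-v\rangle\ge0. \tag{3.1}$$

By (R),

$$\frac{y_n-z_n}{\lambda_n}=A_1x_n+\frac{y_n-x_n}{\lambda_n}\to A_1p.$$

Dividing (3.1) by $\lambda_n$ and letting $n\to\infty$, we obtain $\langle A_1p,v-p\rangle\ge0$. Hence $p\in\mathrm{VI}(C,A_1)$. As $A_2p=0$, the point $p$ solves Problem I.

Finally, if $x^*$ is any solution, testing its inequality at $p$ gives

$$\beta\|x^*-p\|^2\le\langle A_2x^*-A_2p,x^*-p\rangle=\langle A_2x^*,x^*-p\rangle\le0.$$

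Therefore $x^*=p$. ∎

**Remark 3.1.** We did not assume that $A_2$ vanishes at the solution. This follows from the hypotheses of Theorem ZWY(c). Consequently, if the zero of $A_2$ lies outside $\mathrm{VI}(C,A_1)$, then (R) fails for every starting point and every admissible choice of parameters. The same applies to [3, Theorem 4.1], whose hypotheses are a special case.

Steps 3 and 4 use only a few of the assumptions, which gives the following statement.

**Corollary 3.1.** Let $T_1,\dots,T_N:H\to H$ be nonexpansive, let $A_1:H\to H$ be continuous, and let $A_2:H\to H$ be $\beta$-strongly monotone and $L$-Lipschitz continuous, with zero $p$. Suppose that $\mu\in(0,2\beta/L^2)$, $0<\lambda_n\le\alpha_n\le1$, $\lambda_n\to0$ and $\sum_n\alpha_n=\infty$. If the iterates (1.1) satisfy (R), then $x_n\to p$ and

$$\mathrm{VI}\Big(\mathrm{VI}\Big(\bigcap_{i=1}^N\mathrm{Fix}(T_i),A_1\Big),A_2\Big)=\{p\}.$$

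**Proof.** Steps 3 and 4 apply without change. ∎

The introduction of [4] announces convergence without mentioning (R), although the theorems there include it. The next example shows that (R) can hold, and that it cannot be deleted from part (c).

**Example 3.1.** Let $H=\mathbf R$, $N=1$, $T_1=I$, $A_1x=x$ and $A_2x=x-c$, where $c\in\mathbf R$. Take $\mu=1$ and $\alpha_n=\lambda_n=1/(n+2)$. The assumptions of Problem I hold with $\alpha=\beta=L=1$, and (C1)–(C5) are satisfied. Since $\mathrm{VI}(C,A_1)=\{0\}$, the solution is $0$.

The iteration reads $(n+2)^2x_{n+1}=(n+1)^2x_n+(n+2)c$. Therefore

$$x_n=\frac{x_0+cn(n+3)/2}{(n+1)^2}\to\frac c2,\qquad \frac{|x_n-y_n|}{\lambda_n}=|x_n|\to\frac{|c|}2.$$

If $c=0$, then (R) holds for every $x_0$. If $c\ne0$, then (R) fails and the limit is not the solution.

## 4 Application to constrained pseudoinverse

Let $K\subset H$ be nonempty, closed and convex, with metric projection $P_K$. Let $A\neq0$ be a bounded linear operator on $H$, and let $b\in H$. Assume that the set $S_b$ of minimizers of $\|Ax-b\|^2$ over $K$ is nonempty.

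Let $\theta:H\to\mathbf R$ be convex and differentiable, with $\theta'$ being $\beta$-strongly monotone and $L$-Lipschitz continuous. The $K$-constrained generalized pseudoinverse $A^\dagger_{K,\theta}(b)$ is the minimizer of $\theta$ over $S_b$; see [1, 2]. For a fixed $\lambda\in(0,2\|A\|^{-2})$, put

$$Tx:=P_K\big(x-\lambda A^*(Ax-b)\big).$$

The next result recovers [4, Theorem 4.1] and identifies its limit.

**Theorem 4.1.** Let $A_1$ be $\alpha$-inverse strongly monotone with $\mathrm{VI}(S_b,A_1)\ne\emptyset$. Run Algorithm 3.1 with $N=1$, $T_1=T$ and $A_2=\theta'$, under (C1)–(C5). Then $\{x_n\}$ is bounded, $\|x_n-y_n\|\to0$ and $\|x_n-Tx_n\|\to0$. If (R) holds, then $\{x_n\}$ converges strongly to the unique element of $\mathrm{VI}(\mathrm{VI}(S_b,A_1),\theta')$, and this element minimizes $\theta$ over all of $H$.

**Proof.** The gradient $Gx:=A^*(Ax-b)$ of $\frac12\|Ax-b\|^2$ satisfies

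$$\langle Gx-Gy,x-y\rangle=\|A(x-y)\|^2\ge\|A\|^{-2}\|Gx-Gy\|^2.$$

Since $P_K$ is nonexpansive, Proposition 2.1(i), applied to $G$, shows that $T=P_K(I-\lambda G)$ is nonexpansive. The first-order optimality conditions for the projection and for the least-squares problem give $\mathrm{Fix}(T)=\mathrm{VI}(K,G)=S_b$. Now apply Theorem 3.1, and note that a zero of $\theta'$ minimizes the convex function $\theta$ over $H$. ∎

**Remark 4.1.** For $\theta(x)=\frac12\|x\|^2$, Theorem 4.1 shows that (R) can hold only if $0\in S_b$, that is, only if $A^\dagger_{K,\theta}(b)=0$. In [4, Corollary 4.1], convergence to $A^\dagger_{K,\theta}(b)$ is deduced by setting $A_1=0$, but (R) is not checked, and we now see that it fails in general. For convergence with $A_1=0$ one should instead use the theorems of Yamada [1] and Xu and Kim [2], which do not require (R).
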